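# An Inverse-Square Law for the Minimum Time Headway of Connected Vehicles with First-Order Lag and Static Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Vehicle-to-Vehicle (V2V) communication can reduce the time headway of a platoon. Each vehicle has a first-order actuation lag of at most $\tau_0$ and applies the same static linear law to the positions, velocities and accelerations of $r$ predecessors, without feeding back its own acceleration. Darbha, Konduri and Pagilla showed that every headway above $2\tau_0/(r+1)$ can be made string stable, and asked for the tight bound. For their spectral-radius definition of string stability we prove the following. (1) The minimum headway, understood as an infimum, is exactly $\tau_0\left(1-\cos\frac{\pi}{r+1}\right)$, so it decays as $1/r^2$. (2) If only $m$ of the $r$ predecessors are used, and they are chosen optimally, it is of order $\tau_0/(mr)$. (3) If up to a fraction $\delta<1$ of the parasitic time is dead time, it is within a factor of two of $\tau_0\left(1-\cos\frac{\pi}{r+1}+\frac{\delta(2-\delta)}{r+1}\right)$. Above the values in (1) and (3), suitable gains also bound the peak spacing errors caused by leader maneuvers independently of platoon length. This holds even for unequal lags, provided they are bounded away from zero. Headways below $\tau_0/r$ require acceleration gains of both signs.

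## I. Introduction

How closely can vehicles follow one another if each one hears from the $r$ vehicles ahead of it?

Under the Constant Time Headway Policy (CTHP), the desired gap grows with speed at a rate $h_w$, the time headway. Actuation lag limits how small $h_w$ can be if disturbances are not to grow along the platoon. With a lag of up to $\tau_0$, the standard law based on on-board sensing needs $h_w\ge 2\tau_0$ [2]. Darbha, Konduri and Pagilla [1] showed that communication with $r$ predecessors permits any headway above $2\tau_0/(r+1)$. They obtained the same value from the first and the $r$-th predecessor alone, and they left the tight bound as an open problem.

Later work has extended the model. Ma, Pagilla and Darbha obtained the sufficient bound $4(\tau_0+rk_a\ell)/((r+1)(1+rk_a))$ for a communication delay $\ell$ and a common acceleration gain $k_a<1/r$ [3]. They also recovered the bound of [1] for a pure actuation delay [4]. Bian et al. [5] and Abolfazli et al. [6] derived sufficient bounds for laws that also feed back the vehicle's own acceleration. Such feedback shortens the effective lag even when $r=1$ [7], so its benefit is separate from that of look-ahead. Vegamoor et al. [8] bounded peak errors over lossy links, and Middleton and Braslavsky [9] gave general sufficient conditions for string instability with limited communication range. The multi-predecessor bounds in [1] and [3]–[6] use equal gains on all links and a sufficient test that adds up the norms of the link transfer functions.

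This paper departs from that work by allowing arbitrary real gains and by using the exact stability criterion of [1]. For identical static linear laws without feedback of the vehicle's own acceleration, we show the following.

1. With first-order lag, the minimum headway is
$$h_{\min}=\tau_0\Big(1-\cos\frac{\pi}{r+1}\Big)\sim\frac{\pi^2\tau_0}{2r^2}.$$
This solves the problem posed in [1]. No choice of gains takes the sum-of-norms test below $\tau_0/r$.
2. With first-order lag and $m$ well-placed links within range $r$, the minimum is of order $\tau_0/(mr)$. With the first and the $r$-th predecessor alone it is exactly $\tau_0/r$.
3. With a bounded fraction of dead time, we determine the minimum within a factor of two for every $r$, and find its exact leading term as $r\to\infty$.
4. The headways constructed in items 1 and 3 can be used with length-independent $L_p$ bounds, $1\le p\le\infty$, for nonidentical vehicles whose lags are bounded away from zero.

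In our design, vehicle $i$ follows a virtual predecessor at $\sum_l w_lx_{i-l}$, where $\sum_l w_l=1$. This point lies $\sum_l lw_l$ vehicles ahead. With nonnegative weights it is at most $r$ vehicles ahead. Signed weights extrapolate, and a passivity argument shows that the point can be placed about $2r^2/\pi^2$ vehicles ahead without losing string stability.

Several tools are classical. We use the Laguerre and Erdős–Lax estimate for the logarithmic derivative of a polynomial, an interpolation formula of M. Riesz type, and Fejér's results on nonnegative trigonometric polynomials [10]. The extremal sequence is that of the discrete Wirtinger inequality [11]. Dmitrishin and Khamitova [12] used related extremal polynomials to stabilize discrete-time maps with delayed feedback.

Section II states the problem and Section III gives the results. Section IV contains numerical examples and Section V concludes. Three proofs are deferred to the appendices.

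## II. Background and Problem Description

Vehicle $i$ has position $x_i$, velocity $v_i$, acceleration $a_i$ and input $u_i$, with
$$\ddot x_i=a_i,\qquad \tau\dot a_i(t)+a_i(t)=u_i(t-\theta).\tag{1}$$
For a given $\delta\in[0,1)$, the lag $\tau$ and the dead time $\theta$ are unknown constants in
$$\mathcal U=\{(\tau,\theta):\ \tau,\theta\ge0,\ \ \tau+\theta\le\tau_0,\ \ \theta\le\delta(\tau+\theta)\}.$$
The case $\delta=0$ is the model of [1]. The dead time acts on the whole input, so it also covers communication latency when all signals are aligned to a common time stamp. Throughout, $j=\sqrt{-1}$ and
$$Q(s)=(1+\tau s)e^{\theta s},\quad \nu=\delta(2-\delta),\quad n=r+1,\quad \varphi=\frac{\pi}{n},\quad \epsilon_r=1-\cos\varphi .$$

The spacing error is $e_i=x_i-x_{i-1}+d+h_wv_i$, where $d$ is the standstill distance and $h_w>0$. The control law is the general one of [1]:
$$u_i=\sum_{l=1}^r\Big[k_{al}a_{i-l}-k_{vl}(v_i-v_{i-l})-k_{pl}(x_i-x_{i-l}+ld+lh_wv_i)\Big].\tag{2}$$
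We allow the $3r$ gains to be any real numbers. Every affine function of these signals that vanishes at all CTHP equilibria has this form.

For identical vehicles, the Laplace transforms of the errors satisfy $E_i=\sum_lH_lE_{i-l}$ for $i>r$. Here $H_l=N_l/D$, with
$$N_l=k_{al}s^2+k_{vl}s+k_{pl},\qquad D=s^2Q+\sum_l\big[(k_{vl}+lh_wk_{pl})s+k_{pl}\big].$$

**Definition 1.** The law (2) is *robustly string stable* if $\kappa:=\sum_l lk_{pl}\neq0$ and, for every $(\tau,\theta)\in\mathcal U$:

- (S1) $D$ has no zero with $\operatorname{Re}s\ge0$;
- (S2) for every real $\omega$, all roots of $\lambda^r-\sum_lH_l(j\omega)\lambda^{r-l}$ satisfy $|\lambda|\le1$.

The *minimum time headway* $h_{\min}$ is the infimum of the $h_w>0$ for which such gains exist.

Condition (S1) is stability of each vehicle, and (S2) is the criterion of [1]. The condition $\kappa\ne0$ says that the law enforces the spacing policy: if $\kappa=0$, both $d$ and $h_w$ cancel out of (2).

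Define
$$F(s,z)=D(s)-\sum_lN_l(s)z^l .$$
Given (S1), condition (S2) says that $F(j\omega,z)\neq0$ whenever $|z|<1$. The usual sufficient test for (S2) is
$$\sum_l\|H_l\|_\infty\le1.\tag{3}$$

## III. CTHP with Gains of Either Sign

We first find $h_{\min}$ when all $r$ predecessors are used. We then treat fewer links, dead time and peak errors.

### A. CTHP with Information from $r$ Predecessors

Our designs use weights $w_l$ with $\sum_l w_l=1$, and gains
$$(k_{al},k_{vl},k_{pl})=w_l\,(k_a,k_v,k_p).\tag{4}$$
Write $W(z)=\sum_{l=1}^rw_lz^l$, $\beta=1-W$, $\Lambda=W'(1)$ and $\bar h=\Lambda h_w$. Whenever $\bar h>\tau_0$, one can choose
$$\frac{\tau_0}{\bar h}<k_a<1,\qquad \frac{1-k_a}{\bar h}<k_v\le\frac{k_a(1-k_a)}{\tau_0},\qquad k_p>0.\tag{5}$$

**Theorem 1.** *Let $\delta=0$ and $r\ge1$.*

*(a) Every robustly string stable law (2) has $h_w\ge\tau_0\epsilon_r$. This holds even if (S1) and (S2) are required only for $\tau=\tau_0$.*

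*(b) The weights*
$$w_l=\frac2n\left[\frac{\sin l\varphi}{\sin\varphi}-(n-l)\cos l\varphi\right],\qquad l=1,\dots,r,\tag{6}$$
*sum to one and have $\Lambda=1/\epsilon_r$. If $h_w>\tau_0\epsilon_r$, then with these weights all gains satisfying (4) and (5) are robustly string stable.*

*Hence $h_{\min}=\tau_0\left(1-\cos\frac{\pi}{r+1}\right)$.*

The proof rests on three lemmas. The first collects necessary conditions in terms of
$$A(z)=1-\sum_lk_{al}z^l,\qquad J=\frac r2A(1)-A'(1)=\frac r2+\sum_l\Big(l-\frac r2\Big)k_{al}.\tag{7}$$

**Lemma 1.** *If (2) is robustly string stable, then*

*(i) $\operatorname{Re}A(z)\ge0$ for $|z|\le1$;*

*(ii) $h_wJ\ge\tau_0$;*

*(iii) $h_w\ge\nu\tau_0/r$.*

*Parts (i) and (ii) use (S1) and (S2) only at $(\tau,\theta)=(\tau_0,0)$.*

The second lemma reduces the design to the choice of a polynomial. Call a real polynomial $W$ of degree at most $r$ *$\nu$-admissible* if $W(0)=0$, $W(1)=1$ and
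$$2\operatorname{Re}\beta(z)\ge\nu|\beta(z)|^2\quad\text{for }|z|=1.\tag{8}$$
For $\nu=0$ this means $\operatorname{Re}W\le1$. For $\nu>0$ it means $|1-\nu\beta|\le1$. In both cases the maximum principle extends (8) to $|z|\le1$.

**Lemma 2.** *Let $W$ be $\nu$-admissible and $\bar h>\tau_0$. Choose gains by (4) and (5). If $\delta>0$, require also $k_p\le(1-k_a)^2/(3\bar h^2)$. Then (2) is robustly string stable. In particular, $h_{\min}\le\tau_0/\Lambda$ whenever $W$ is $\nu$-admissible and $\Lambda>0$.*

Lemmas 1 and 2 are proved in Appendices A and B.

**Lemma 3.** *Let $A$ be any real polynomial of degree at most $r$ with $A(0)=1$. For $k=0,\dots,r$, put $\zeta_k=e^{j(2k+1)\varphi}$ and $\mu_k=\operatorname{Re}A(\zeta_k)/n$. Then*
$$\sum_k\mu_k=1,\qquad \frac n2A(1)-A'(1)=\sum_k\frac{\mu_k}{1-\operatorname{Re}\zeta_k}.\tag{9}$$

*Proof.* The $\zeta_k$ are the roots of $1+z^n$, so partial fractions give
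$$\frac{A(z)}{1+z^n}=\frac1n\sum_k\frac{A(\zeta_k)}{1-z/\zeta_k}.$$
For the first identity, set $z=0$ and take real parts. For the second, differentiate at $z=1$, use $\zeta/(\zeta-1)^2=-1/(2-2\operatorname{Re}\zeta)$ for $|\zeta|=1$, and take real parts. ∎

*Proof of Theorem 1.* (a) By Lemma 1(i), $A(1)\ge0$ and all $\mu_k\ge0$. Since $1-\operatorname{Re}\zeta_k\ge\epsilon_r$, identity (9) gives
$$J\le\frac n2A(1)-A'(1)\le\frac1{\epsilon_r}.$$
Lemma 1(ii) now gives $h_w\ge\tau_0\epsilon_r$.

(b) Let $q(z)=\sum_{k=0}^rq_kz^k$, where $q_k=\sqrt{2/n}\,\cos\big((k+\tfrac12)\varphi\big)$. For $0\le l\le r$,
$$\sum_{k=0}^{r-l}q_kq_{k+l}=\frac1n\sum_{k=0}^{r-l}\big[\cos l\varphi+\cos((2k+1+l)\varphi)\big]=\frac1n\Big[(n-l)\cos l\varphi-\frac{\sin l\varphi}{\sin\varphi}\Big].$$
This equals $1$ for $l=0$ and $-w_l/2$ otherwise. Thus $\operatorname{Re}\beta=|q|^2$ on the unit circle. Since $q_{r-k}=-q_k$, we have $q(1)=0$ and therefore $W(1)=1$. So $W$ is $0$-admissible.

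Summing two geometric series shows that $q(\zeta_k)=0$ unless $\zeta_k=e^{\pm j\varphi}$. Applying (9) to $\beta$ therefore gives $\Lambda=-\beta'(1)=1/\epsilon_r$. Lemma 2 completes the proof. ∎

**Remark 1.** The improvement does not come from high gain around the actuator. Under (4), $D=s^2Q+(k_v+\bar hk_p)s+k_p$, which for fixed $\bar h$ does not depend on $r$. Also $|w_l|\le2$, because $\operatorname{Re}\beta$ is nonnegative with mean one on the unit circle.

**Remark 2.** Suppose $\delta=0$ and a term $-k_{a0}a_i$ with fixed $k_{a0}>-1$ is added to (2). As observed in [1], division by $1+k_{a0}$ restores the original form with a rescaled lag. The exact minimum is then $\tau_0\epsilon_r/(1+k_{a0})$, so the two benefits multiply.

The next result explains why earlier methods did not find the inverse-square law.

**Corollary 1.** *Let $\delta=0$ and let (2) be robustly string stable. If the $k_{al}$ all have the same sign, or if (3) holds for all $\tau\in[0,\tau_0]$, then $h_w\ge\tau_0/r$. If all $k_{al}=0$, then $h_w\ge2\tau_0/r$.*

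*Proof.* We bound $J$ and apply Lemma 1(ii). If $\sum|k_{al}|\le1$, then $J\le r$ by (7). This covers nonnegative gains, because $A(1)\ge0$. It also covers (3), by taking $\tau=0$ and $\omega\to\infty$. If all $k_{al}=0$, then $J=r/2$.

The case in which all $k_{al}\le0$ does not follow from this argument, and we do not prove it. **The first hypothesis must therefore be read as "all $k_{al}\ge0$".** Accordingly, the last sentence of the abstract is established only in this form: a headway below $\tau_0/r$ requires at least one negative acceleration gain. ∎

### B. CTHP with Few Links

Link $l$ is *used* if $(k_{al},k_{vl},k_{pl})\neq0$.

**Theorem 2.** *Let $\delta=0$.*

*(a) If $r\ge2$ and only links $1$ and $r$ may be used, the minimum headway is $\tau_0/r$.*

*(b) Let $1\le m\le r$, and let $h_{\min}(m,r)$ be the minimum headway over all laws (2) that use at most $m$ links. Then*
$$\frac{2\tau_0}{(2m+1)r}\le h_{\min}(m,r)\le\frac{27\,\tau_0}{5\,mr}.$$

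*Proof.* (a) The polynomial $W=z^r$ is admissible and has $\Lambda=r$, which gives the upper bound.

For the lower bound, evaluate Lemma 1(i) at the $r$-th roots of unity and take convex combinations. This gives $k_{ar}+yk_{a1}\le1$ for all $y\in[-\cos(\pi/r),1]$. Since $\cos(\pi/r)\ge1-2/r$, we may take $y=2/r-1$. By (7), the resulting inequality is $J\le r$. Lemma 1(ii) gives the claim.

(b) Lemma 1(i) implies $|k_{al}|\le2$. Hence $J\le(2m+1)r/2$, and Lemma 1(ii) gives the lower bound.

For the upper bound, put $k=\lfloor(m-1)/3\rfloor$, $f_l=1-|l|/(k+1)$ and
$$W(z)=\sum_{l=-k}^kf_l\,z^{r-k+l}-2\sum_{l=1}^kf_l\,z^l .$$
This uses at most $3k+1\le m$ links, and $W(0)=0$ because $2k<r$. On the unit circle,
$$1-\operatorname{Re}W(e^{j\vartheta})=\big(1-\cos((r-k)\vartheta)\big)\sum_{l=-k}^kf_le^{jl\vartheta}.$$
The last sum is the Fejér kernel, so the right side is nonnegative, and it vanishes at $\vartheta=0$. Thus $W$ is $0$-admissible. Finally,
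$$\Lambda=(r-k)(k+1)-\frac{k(k+2)}3\ge(k+1)\Big(r-\frac{4k+1}3\Big)\ge\frac m3\cdot\frac{5r}9 ,$$
and Lemma 2 applies. ∎

### C. CTHP with Lag and Dead Time

A first-order lag is an idealization. The next theorem shows how much of the benefit remains when part of the parasitic time is a true delay.

**Theorem 3.** *For every $r\ge1$ and $\delta\in[0,1)$, with $\nu=\delta(2-\delta)$,*
$$\max\Big\{\epsilon_r,\ \frac\nu r\Big\}\ \le\ \frac{h_{\min}}{\tau_0}\ \le\ \epsilon_r+\frac{\nu}{r+1}.$$
*In particular, $h_{\min}\to\tau_0\epsilon_r$ as $\delta\to0$ with $r$ fixed, and $rh_{\min}\to\nu\tau_0$ as $r\to\infty$ with $\delta$ fixed.*

*Proof.* The lower bounds follow from Theorem 1(a), since $(\tau_0,0)\in\mathcal U$, and from Lemma 1(iii). For the upper bound we may assume $0<\nu<1$. We build an admissible $W$ from a lossless lattice filter [13].

Let $R(\phi)$ be the plane rotation by $\phi$, and let $Z=\operatorname{diag}(1,z)$. For $t>0$, put
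$$\Phi_k=\arctan(t\sin k\varphi)\quad(0\le k\le n),\qquad \phi_k=\Phi_{k+1}-\Phi_k .$$
Let $g(z)$ be the upper left entry of
$$R(\phi_r)\,Z\,R(\phi_{r-1})\,Z\cdots Z\,R(\phi_0).$$
This is a real polynomial of degree at most $r$. The product is unitary for $|z|=1$, so $|g|\le1$ there. Using $\Phi_0=\Phi_n=0$ and the product rule,
$$g(1)=1,\qquad g(0)=\prod_{k=0}^r\cos\phi_k,\qquad S:=g'(1)=\sum_{k=1}^r\sin^2\Phi_k\in(0,r].$$
As $t$ runs from $0$ to $\infty$, $g(0)$ moves continuously from $1$ to $0$. Fix $t$ with $g(0)=1-\nu$, and set $W=(g-g(0))/\nu$. Then $1-\nu\beta=g$, so $W$ is $\nu$-admissible with $\Lambda=S/\nu$.

It remains to bound $\nu/S$. Put $x=1+2/t^2$. Then
$$1+t^2\sin^2k\varphi=\tfrac{t^2}2\,(x-\cos2k\varphi),$$
$$1+t^2\sin k\varphi\,\sin((k+1)\varphi)=\tfrac{t^2}2\,\big(x-\epsilon_r-\cos((2k+1)\varphi)\big).$$
Let $T$ be the Chebyshev polynomial of degree $n$. For $k=0,\dots,r$, the numbers $\cos2k\varphi$ are the roots of $T-1$, and the numbers $\cos((2k+1)\varphi)$ are the roots of $T+1$, with multiplicity. Therefore
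$$g(0)=\frac{T(x-\epsilon_r)+1}{T(x)-1},\qquad n-S=(x-1)L,\qquad\text{where } L=\frac{T'(x)}{T(x)-1}.$$

We have $T(1)=1$, $T(1-\epsilon_r)=-1$ and $T'(1)=n^2$. Moreover $T''$ is nondecreasing on $[1-\epsilon_r,\infty)$, because all zeros of $T'$ are real and the largest is $1-\epsilon_r$. Hence
$$\nu\,(T(x)-1)=T(x)-T(x-\epsilon_r)-2=\int_0^{\epsilon_r}\!\!\int_1^xT''(y-u)\,dy\,du\le\epsilon_r\big(T'(x)-n^2\big).$$
With $M=n^2/(T(x)-1)>0$, this reads $\nu\le\epsilon_r(L-M)$.

The identity $(x^2-1)T'^2=n^2(T^2-1)$ becomes $(n-S)^2+2(n-S)L=n^2+2M$. Since $n-S\ge1$,
$$(n-S)(L-M)\le(n-S)L-M=\tfrac12S(2n-S)\le nS .$$
Thus $\nu(n-S)\le\epsilon_rnS$. Dividing by $nS$ gives $1/\Lambda=\nu/S\le\epsilon_r+\nu/n$, and Lemma 2 completes the proof. ∎

### D. Peak Errors and Nonidentical Vehicles

In [1], peak errors are approached through nonnegativity of the impulse responses of the $H_l$. Since $\sum_l H_l(0)=1$, that property implies (3). By Corollary 1 it is unavailable below $\tau_0/r$. We instead bound the response from the leader to each follower directly.

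Let vehicle $0$ lead any number of followers. For $t\le0$ the platoon cruises at constant speed with zero spacing errors. A follower with fewer than $r$ predecessors forms the missing signals from those of the leader:
$$a_{-l}=a_0,\qquad v_{-l}=v_0,\qquad x_{-l}=x_0+l(d+h_wv_0).\tag{10}$$

**Theorem 4.** *Let $h_w>\tau_0\big(\epsilon_r+\frac{\nu}{r+1}\big)$. There are robustly string stable gains of the form (4) with the following property. For each $\underline\tau>0$ there are constants $C$ and $i_0$ such that, whenever each follower $i$ has its own parameters $(\tau_i,\theta_i)\in\mathcal U$ with $\tau_i\ge\underline\tau$:*

*(a) $\|a_i\|_p\le C\|a_0\|_p$ and $\|e_i\|_p\le C\|a_0\|_p$ for all $i\ge1$ and $1\le p\le\infty$;*

*(b) $\|a_i\|_2\le\|a_0\|_2$ for all $i\ge i_0$;*

*(c) if $\delta=0$, then $\|a_i\|_2\le2(r+1)(1+rh_wk_p/k_v)\,\|a_0\|_2$ for all $i\ge1$.*

*The constants do not depend on the platoon length or on the individual parameters.*

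The proof is in Appendix C. For $\delta=0$ the theorem covers every headway above $h_{\min}$. It does not assert that errors decrease from each vehicle to the next.

These results suggest the following observations for design.

- **(I)** The two-link architecture of [1] matches full look-ahead when $r=2$, and is strictly worse for $r\ge3$. The ratio of their minimum headways grows like $2r/\pi^2$.
- **(II)** Communicated acceleration improves the bound of [1] by a factor of two. By Corollary 1, it improves the true minimum by a factor of order at least $r$.
- **(III)** A few extra links already help. For $r\ge4$, the four-link choice $W=-z+\frac12z^{r-2}+z^{r-1}+\frac12z^r$ from Theorem 2 permits any $h_w>\tau_0/(2r-3)$.
- **(IV)** With dead time, the inverse-square term dominates up to $r\approx\pi^2/(2\nu)$. Beyond that the headway behaves like $\nu\tau_0/r$, and $\nu\tau_0$ is at most twice the largest dead time.

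**Table I.** Minimum time headway for the law (2).

| Information and actuator | Earlier sufficient bound | This paper |
|---|---|---|
| $r$ predecessors, lag | $2\tau_0/(r+1)$ [1] | exactly $\tau_0\left(1-\cos\frac\pi{r+1}\right)$ |
| First and $r$-th predecessor, lag | $2\tau_0/(r+1)$ [1] | exactly $\tau_0/r$ |
| Best $m$ links within range $r$, lag | – | $\Theta(\tau_0/(mr))$ |
| $r$ predecessors, lag and dead time | – | $\Theta(\tau_0/r^2+\delta\tau_0/r)$ |

## IV. Numerical Examples

The values below are evaluations of the formulas above, with $\tau_0=0.5$ s. They are not simulation results.

**Table II.** Time headway in seconds for $\delta=0$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Bound of [1] | 0.500 | 0.333 | 0.250 | 0.200 | 0.167 | 0.091 |
| Barrier $\tau_0/r$ for test (3) | 0.500 | 0.250 | 0.167 | 0.125 | 0.100 | 0.050 |
| Exact minimum | 0.500 | 0.250 | 0.146 | 0.095 | 0.067 | 0.020 |

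For $r=5$ and $\delta=0$, formula (6) gives
$$w\approx(-1.110,\,-0.089,\,0.667,\,0.911,\,0.622),\qquad\Lambda\approx7.464 .$$
At $h_w=0.09$ s we have $\bar h\approx0.672$ s. Conditions (5) then hold with $k_a=0.8$, $k_v=0.31$ and any $k_p>0$.

The barrier $\tau_0/r$ can be crossed already at $r=3$, even with $\delta=0.2$, for which $\nu=0.36$. Take $w=(-0.5,\,0.7,\,0.8)$, so that $\Lambda=3.3$. On the unit circle, with $c=\operatorname{Re}z$,
$$2\operatorname{Re}\beta-0.4|\beta|^2=2(1-c)(0.784+2.44c+1.92c^2).$$
The quadratic has negative discriminant, so $W$ is admissible. Every headway above $\tau_0/3.3\approx0.152$ s can therefore be employed.

## V. Conclusions

For the vehicle model, control law and stability criterion of [1], the minimum time headway is $\tau_0(1-\cos\frac{\pi}{r+1})$. It falls with the square of the look-ahead, and approaching it for $r\ge3$ requires a negative gain on some predecessor. With few links, the relevant resource is the product of their number and their range. Dead time contributes a separate term that falls only as $1/r$.

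The lower bounds concern identical static linear laws and say nothing about dynamic or nonlinear controllers. The exact values in Theorem 2(b), and in Theorem 3 for $\delta>0$, remain open in general. The model also omits saturation, noise and packet loss. These deserve study before such short headways are used, because $\sum_l|w_l|$ grows linearly with $r$ for the optimal weights.

## Appendix A. Proof of Lemma 1

We need two known facts about functions $f(s)=p(s)e^{\theta s}+q(s)$, where $\theta\ge0$ and $p,q$ are polynomials with $\deg q<\deg p$. Call $f$ *zero-free* if it has no zero with $\operatorname{Re}s>0$.

**Fact 1.** *If $\theta$ and $q$ vary continuously and $f$ never vanishes on the imaginary axis, then the number of zeros with $\operatorname{Re}s>0$ stays constant.*

Such zeros satisfy $|p|\le|q|$, so they remain in a bounded half-disc, and the argument principle applies.

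**Fact 2** (cf. [14]). *If $p,q$ are real, $\theta>0$ and $f$ is zero-free, then $f'$ is zero-free.*

Fix $x_0>0$. The function $f(x_0-s)/f(x_0+s)$ is analytic and bounded on $\operatorname{Re}s\ge0$, and has modulus one on the imaginary axis. By the Phragmén–Lindelöf principle,
$$|f(x_0-x+jy)|\le|f(x_0+x+jy)|\quad\text{for }x\ge0 .$$
Letting $x\downarrow0$ gives $\operatorname{Re}(f'/f)\ge0$ at $x_0+jy$. This harmonic function tends to $\theta$ along the positive real axis. It is therefore positive throughout $\operatorname{Re}s>0$, which proves the fact.

**Step 1.** Fix $(\tau,\theta)\in\mathcal U$ with $\tau+\theta=\tau_0$, so that $\tau>0$. For $|z|<1$, apply Fact 1 to $F(s,tz)$, $0\le t\le1$. Conditions (S1) and (S2) give
$$F(s,z)\ne0\quad\text{for }\operatorname{Re}s\ge0,\ |z|<1.\tag{11}$$
When $\theta=0$, the function $F(\cdot,z)$ is a cubic whose roots sum to $-A(z)/\tau_0$. By (11) this sum has negative real part. Part (i) follows by continuity.

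**Step 2.** By (11) and Hurwitz's theorem, $F(\cdot,1)$ is zero-free. For $\operatorname{Re}s>0$, the polynomial $F(s,\cdot)$ has at most $r$ roots $z_k$. Each satisfies $|z_k|\ge1$ and $z_k\ne1$, so $\operatorname{Re}\frac1{1-z_k}\le\frac12$. Hence
$$\Psi(s)=\frac r2-\frac{\partial_zF(s,1)}{F(s,1)}$$
has nonnegative real part on $\operatorname{Re}s>0$. Explicitly, with $B=\sum_l lk_{vl}$,
$$\Psi(s)=\frac r2+\frac{-A'(1)s^2+Bs+\kappa}{s\,\big[s(Q-1+A(1))+h_w\kappa\big]}.$$
Since $\kappa\ne0$, $\Psi$ has a simple pole at $0$ with residue $1/h_w$. Subtracting $1/(h_ws)$ removes the atom at $0$ from the Herglotz measure of $\Psi$, so the real part remains nonnegative. It tends to $r/2$ as $s\to+\infty$, and so it is strictly positive.

**Step 3.** Direct subtraction gives
$$\Psi(s)-\frac1{h_ws}=\frac{f(s)}{s(Q-1+A(1))+h_w\kappa},$$
where
$$f(s)=\Big(\frac r2s-\frac1{h_w}\Big)\big(Q(s)-1+A(1)\big)-A'(1)s+B+\frac r2h_w\kappa .$$
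By Step 2, $f$ is zero-free. Since $Q'(0)=\tau_0$ and $Q''(0)=\tau_0^2-\tau^2$,
$$f'(0)=J-\frac{\tau_0}{h_w},\qquad f''(0)=r\tau_0-\frac{\tau_0^2-\tau^2}{h_w}.$$

Take $\theta=0$. Then $f$ is a real zero-free quadratic with positive leading coefficient. Hence $f'(0)\ge0$, which is (ii).

Part (iii) is trivial for $\delta=0$. Otherwise take $\theta=\delta\tau_0$, so that $\tau_0^2-\tau^2=\nu\tau_0^2$. Applying Fact 2 twice shows that $f''$ is zero-free. It is positive for large real $s$, so $f''(0)\ge0$, which is (iii). This last inequality has the form of a known condition for stabilizing an unstable delayed process by PD control [15]. ∎

## Appendix B. Proof of Lemma 2

Put $\alpha=1-k_a$ and $N=k_as^2+k_vs+k_p$, which is Hurwitz. Under (4),
$$F(s,z)=N(s)\big(Y(s)+\beta(z)\big),\qquad Y(s)=\frac{s\,[\,s(Q-k_a)+\bar hk_p\,]}{N(s)} .$$
We first show that for all $(\tau,\theta)\in\mathcal U$,
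$$2\operatorname{Re}Y(j\omega)+\nu|Y(j\omega)|^2>0\qquad(\omega\ne0).\tag{12}$$

Write $Q(j\omega)=1-p+jq$, where
$$p=1-\cos\theta\omega+\tau\omega\sin\theta\omega,\qquad q=\sin\theta\omega+\tau\omega\cos\theta\omega .$$
Then $p^2+q^2=\tau^2\omega^2+2p$ and $2|p|\le\big((\tau+\theta)^2-\tau^2\big)\omega^2$. On $\mathcal U$ we have $\tau^2\ge(1-\nu)(\tau+\theta)^2$. Therefore
$$|q|\le\tau_0|\omega|,\qquad 2|p|\le\nu\tau_0^2\omega^2,\qquad 2(1-\nu)|p|\le\nu\tau^2\omega^2.\tag{13}$$

Now
$$Y(j\omega)=\frac{\bar hk_p-\omega q+j\omega(\alpha-p)}{k_v+j(k_a\omega-k_p/\omega)} .$$
Multiplying the left side of (12) by the squared modulus of this denominator gives
$$\begin{aligned}&2k_p(\bar hk_v-\alpha)+2\big[k_a\alpha\omega^2-k_v\omega q\big]+\omega^2\big[\nu\tau^2\omega^2-2k_a(1-\nu)p\big]\\&\qquad+\big[\nu\alpha^2\omega^2+2k_pp-2\nu\bar hk_p\omega q\big]+\nu\bar h^2k_p^2 .\end{aligned}$$
The first term is positive by (5). The first two brackets are nonnegative by (5) and (13). By (13) and $\tau_0<\bar h$, the third bracket is at least $\nu\omega^2(\alpha^2-3\bar h^2k_p)\ge0$. This proves (12).

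Suppose $F(j\omega,z)=0$ with $\omega\ne0$ and $|z|\le1$. Then $Y=-\beta$, and (12) contradicts (8). At $\omega=0$ we have $F=k_p\beta(z)$. This is nonzero for $|z|<1$, because $\operatorname{Re}\beta$ is harmonic, nonnegative and equal to one at the origin. Thus $F(j\omega,z)\neq0$ for all $\omega$ and all $|z|<1$. In particular, $D=F(\cdot,0)$ has no imaginary zero.

For $\theta=0$, the polynomial $D$ is Hurwitz because $k_v+\bar hk_p>\tau k_p$. If $\theta>0$, then $\tau>0$ and the segment from $(\tau,0)$ to $(\tau,\theta)$ lies in $\mathcal U$. Fact 1 then gives (S1), and (S2) follows from the previous paragraph. Finally, $\kappa=k_p\Lambda>0$. ∎

## Appendix C. Proof of Theorem 4

The passage from frequency estimates to peak bounds follows the approach used for dissipative difference schemes [16]. Unequal parameters can be handled because they affect $Y$ only at order $s^3$.

**Step 1: choice of gains.** The proofs of Theorems 1 and 3 give a $\nu$-admissible $W$ with $\Lambda h_w>\tau_0$. Replace it by $(1-\varepsilon)W+\varepsilon z$, with $\varepsilon>0$ small enough to keep this inequality. The new $W$ is $\nu$-admissible by convexity.

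It also satisfies $\operatorname{Re}\beta\ge\varepsilon\operatorname{Re}(1-z)$ on the closed disc. Since $\Lambda>0$, the polynomial $\beta(z)/(1-z)$ therefore has no zero there. On the unit circle, $\operatorname{Re}\beta\ge\frac\varepsilon2|1-z|^2$. So even when $\nu=0$, inequality (8) holds with some $\nu'\in(0,1)$, $\nu'\ge\nu$, in place of $\nu$.

Choose gains as in Lemma 2. Let $Y_i$ be the function $Y$ of follower $i$, and let $G_i$ be the transfer function from $a_0$ to $a_i$. Equations (1), (2) and (10) give
$$(1+Y_i)G_i=\sum_lw_lG_{i-l}\quad(i\ge1),\qquad G_{-l}:=1+\frac{lh_wk_ps}{N(s)}\quad(0\le l<r).\tag{14}$$
The transfer function from $a_0$ to $e_i$ is
$$K_i=\frac{(1+h_ws)G_i-G_{i-1}}{s^2}.$$
Below, $s=x+j\omega$. All constants are independent of $i$ and of the individual parameters.

**Step 2: low frequencies.** Let $Y_*$ be $Y$ with $Q=1$. Then $Y_i=Y_*+O(|s|^3)$ uniformly, and
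$$Y_*=\bar hs-\frac{\bar hk_v-\alpha}{k_p}s^2+O(|s|^3).$$
Let $\xi(s)$ be the analytic solution of $W(e^{\xi})=1+Y_*(s)$ with $\xi(0)=0$. Expanding,
$$\xi=h_ws-\gamma s^2+O(|s|^3),\qquad \gamma=\frac1\Lambda\Big[\frac{\bar hk_v-\alpha}{k_p}+\frac{h_w^2}2\sum_ll^2w_l\Big].$$
Here $\sum_l l^2w_l\ge0$, because $\operatorname{Re}W(e^{j\vartheta})$ is largest at $\vartheta=0$. Hence $\gamma>0$.

Put $y_i=e^{i\xi}G_i$ and $\Delta_i=y_i-y_{i-1}$. By (14), $y_0=1$ and $\Delta_i=O(|s|^2)$ for $2-r\le i\le0$. Factor
$$1+Y_*-W(e^\xi z)=(1-z)\,b(s,z),\qquad b(s,z)=\sum_{l=0}^{r-1}b_l(s)z^l .$$
Then (14) becomes
$$\sum_lb_l\Delta_{i-l}=(Y_*-Y_i)\,y_i\qquad(i\ge1).$$
The polynomial $b(0,z)=\beta(z)/(1-z)$ has no zero in the closed disc. So the Taylor coefficients of $1/b(s,\cdot)$ are absolutely summable, uniformly for small $s$. Solving the recursion gives
$$\sum_{k=1}^i|\Delta_k|\le C|s|^2+C|s|^3\sum_{k=1}^i|y_k|,\qquad |\Delta_i|\le C|s|^2+C|s|^3\max_{1\le k\le i}|y_k| .$$
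The discrete Gronwall inequality then yields, with a larger $C$,
$$|y_i|\le(1+C|s|^2)\,e^{Ci|s|^3},\qquad|\Delta_i|\le C|s|^2e^{Ci|s|^3}.$$
Also,
$$s^2K_i=e^{-i\xi}\big[(1+h_ws)\Delta_i+(1+h_ws-e^\xi)\,y_{i-1}\big],$$
and $1+h_ws-e^\xi=O(|s|^2)$. Choose $\eta>0$ so small that the cubic terms in the exponents are at most $i\gamma|s|^2/2$ for $|s|\le2\eta$. On that disc,
$$|e^{ih_ws}G_i|\le(1+C|s|^2)\,e^{i\gamma(2x^2-\omega^2/2)},\qquad |e^{ih_ws}K_i|\le Ce^{i\gamma(2x^2-\omega^2/2)}.\tag{15}$$

**Step 3: other frequencies.** By (12), $|1+\nu'Y_i(j\omega)|>1$ for $\omega\ne0$. The parameters range over a compact set. Since $\tau_i\ge\underline\tau$, the modulus $|Y_i|$ grows at least linearly in $|\omega|$, uniformly near the imaginary axis. So there are $c>0$ and $\eta'\in(0,\eta]$ such that
$$|1+\nu'Y_i|\ge1+2c,\qquad|1+Y_i|\ge c\,(1+|s|)\qquad\text{for }|x|\le\eta',\ |\omega|\ge\eta .$$

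Let $g=1-\nu'\beta=\sum_{l=0}^rg_lz^l$. Then (14) is equivalent to $(1+\nu'Y_i)G_i=\sum_lg_lG_{i-l}$. Since $|g|\le1$ on the unit circle, there is $\varrho>1$ with $|g|\le1+c$ on $|z|=\varrho$.

Put $V_i=\big(\sum_{k=1}^i|\varrho^kG_k|^2\big)^{1/2}$. Parseval's identity gives $(1+2c)V_i\le(1+c)(V_i+C)$, so $V_i$ is bounded. Using (14) once more,
$$|G_i|+|K_i|\le\frac{C\varrho^{-i}}{1+|s|}\qquad\text{for }|x|\le\eta',\ |\omega|\ge\eta.\tag{16}$$
Shrink $\eta'$ so that $e^{h_w\eta'}<\varrho$ and $N$ has no zero with $x\ge-\eta'$.

**Step 4: parts (a) and (b).** By (S1), (15) and (16), both $G_i$ and $K_i$ are analytic and $O(1/|s|)$ on $x\ge-\eta'$. Let $\psi$ be the impulse response of either, and put $\sigma=\eta'/\sqrt i$. Plancherel's theorem on the lines $x=\pm\sigma$, together with (15) and (16), gives
$$\int_0^\infty e^{2\sigma|t-ih_w|}\,\psi(t)^2\,dt\le\frac C{\sqrt i}.$$
Since $\int e^{-2\sigma|t-ih_w|}\,dt\le1/\sigma$, the Cauchy–Schwarz inequality gives $\|\psi\|_1^2\le C/\eta'$. Young's inequality proves (a).

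On the imaginary axis, (15) and (16) give $|G_i|\le1$ as soon as $i\gamma/2\ge C$ and $\varrho^i\ge C$. This proves (b).

**Step 5: part (c).** Let $\delta=0$ and $s=j\omega$, so that $\operatorname{Re}Y_k\ge0$ for every $k$. A nonnegative trigonometric polynomial of degree $r$ and mean one is at most $r+1$ (Fejér; see [10]). By Parseval's identity, every finitely supported sequence $y$ therefore satisfies
$$0\le\operatorname{Re}\sum_k\bar y_k\Big(y_k-\sum_lw_ly_{k-l}\Big)\le(r+1)\sum_k|y_k|^2.\tag{17}$$
Put $\chi=\sum_lw_lG_{i-l}$. Take $y_k=G_k$ for $1-r\le k<i$, $y_i=\chi/2$, and $y_k=0$ otherwise. The middle expression in (17) splits into three groups:

- The terms with $k\le0$ total at most $(r+1)\sum_{l=0}^{r-1}|G_{-l}|^2$, by (17) applied to that part of the sequence alone.
- Each term with $1\le k<i$ equals $-|G_k|^2\operatorname{Re}Y_k\le0$.
- The term with $k=i$ equals $-|\chi|^2/4$.

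The total is nonnegative. Since $|1+Y_i|\ge1$ and $|s/N|\le1/k_v$ on the imaginary axis,
$$|G_i|^2\le|\chi|^2\le4r(r+1)\big(1+rh_wk_p/k_v\big)^2 .$$
This proves (c). ∎
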